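# Near-Optimal Fixed Orders for Kaczmarz Sketching in Inexact Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the sketching solver inside inexact sequential quadratic programming (SQP) gains from being random. Consider a consistent linear system with $N$ unit rows whose smallest nonzero singular value is at least $\sqrt\mu$, where $\mu\le1/5$. Randomized Kaczmarz halves the error in $O(N/\mu)$ steps, while the cyclic order can need about $N^3/\mu$. We show that the best order fixed in advance, with the best constant relaxation parameter in $(0,1]$, needs
$$N^{3/2}/\sqrt\mu+N/\mu$$
steps in the worst case, up to powers of $\log N$. The upper bound is a Meany-type inequality for a single row sequence, obtained by a probabilistic argument, that holds for all matrices at once. It gives a deterministic inner loop for SQP. The lower bound covers every order. For nonsingular systems, including SQP Newton systems, it remains tight when $\mu\le N^{-1/3}$ and stays polynomially above the randomized cost for larger $\mu$. Thus, up to logarithms, a fixed order can match random sampling exactly when $\mu\lesssim1/N$.

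## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x)\qquad\text{s.t. }c(x)=0,\tag{1.1}$$
with $m\le n$ constraints and Lagrangian $\mathcal L$. An SQP method obtains its $k$-th step from the Newton system
$$\Gamma_k\Delta z_k=-\nabla\mathcal L_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}\in\mathbb R^{N\times N},\qquad N=n+m,\tag{1.2}$$
where $G_k$ is the constraint Jacobian and $B_k$ approximates the Hessian of $\mathcal L$. Inexact methods solve (1.2) iteratively [2]. Hong, Na and Kolar [6], and later Hong, Na, Mahoney and Kolar [7], use iterative randomized sketching [5], whose cheapest form is the randomized Kaczmarz method [15].

Their analysis of the inner loop is pathwise. Whenever the sketched rows span the space, a generalization [12] of Meany's inequality [9] contracts the error. This argument applies to every matrix, and it needs randomness only to produce spanning sets. It leaves three matters open.

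First, Meany's inequality guarantees progress proportional to a Gram determinant, which can be exponentially small for a well-conditioned matrix. Second, the much faster rate of [15] requires the rows to be drawn independently of the matrix. It therefore does not cover reusing one sequence throughout an SQP run, since $\Gamma_k$ depends on the earlier sketches. Third, it is unclear whether randomness is needed at all. The cyclic order can be slower than random sampling by a factor of about $N^2$ [8, 16], but that does not exclude a better fixed order.

In this paper we determine, up to logarithms, the best contraction that a fixed order can guarantee for all matrices. The table gives the number of steps needed to halve the error. The rows have unit norm, $\mu\le1/5$ is a lower bound on the smallest nonzero squared singular value, and $\omega\in(0,1]$ is a constant relaxation parameter. Tildes hide powers of $\log N$.

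| Row selection | Steps | Source |
|---|---|---|
| Uniformly random, in expectation | $O(N/\mu)$ | [15] |
| Cyclic, $\omega=1$ | $\tilde\Theta(N^3/\mu)$ | [10, 16] |
| Cyclic, tuned $\omega$ | $\tilde O(N^2/\mu)$ | [10] |
| Best fixed order, $\omega=1$ | $\tilde O(N^{5/3}/\mu^{1/3}+N/\mu)$ | this paper |
| Best fixed order, tuned $\omega$ | $\tilde\Theta(N^{3/2}/\sqrt\mu+N/\mu)$ | this paper |

The lower bound in the last row allows singular matrices. For nonsingular matrices we prove it when $\mu\le N^{-1/3}$, and we prove $\tilde\Omega(N^{7/5}/\mu^{4/5})$ for larger $\mu$.

We highlight three contributions. First, one fixed sequence works for all matrices, with progress that grows quadratically in the number of sweeps, up to $N$ sweeps. This yields an explicit bound on every inner loop of SQP, however the Newton matrices depend on the past. Second, no order does better, whatever pattern of repetitions it uses. Third, a weaker polynomial separation holds for any predetermined dense or block sketches.

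Oswald and Zhou [11] show that each matrix has a good ordering, but their ordering depends on the matrix. Woodworth and Srebro [17] separate deterministic from randomized methods for general convex finite sums. We borrow their device of cutting a run into stretches that each miss many components. Recent lower bounds for linear systems [3, 13] count full matrix-vector products and do not distinguish row orders. Our upper bound uses covering by random projection [1], and summation over scales in the spirit of [4, 14]. The dyadic treatment of triangular truncation in Lemma 8 is classical and also underlies [10, 11].

## 2. Method

We write $\ell=\log N$ and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c$ and $C$ denote positive absolute constants, and $N$ exceeds an absolute constant throughout.

Let $M$ have unit rows $a_1,\dots,a_N$. An *order* is a sequence $i_1,\dots,i_J$ of row indices. A *sweep* means $N$ consecutive steps, which need not visit every row. For a consistent system with matrix $M$, the Kaczmarz method changes the error by
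$$e_t=e_{t-1}-\omega\,\xi_t\,a_{i_t},\qquad \xi_t=\langle a_{i_t},e_{t-1}\rangle.\tag{2.1}$$
The error is measured from the solution nearest to the starting point, so it lies in the row space of $M$. Let $T:e_0\mapsto e_J$ be the resulting map on that space. For $\omega\in(0,1]$,
$$\omega\xi_t^2\le\|e_{t-1}\|^2-\|e_t\|^2\le2\omega\xi_t^2.\tag{2.2}$$

With $\omega=1$, this is the solver of [6] with coordinate sketches, applied to (1.2) after the rows are normalized. Up to isometry, $T$ depends only on $MM^T$. Iteration (2.1) is also coordinate descent for the matrix $MM^T$, with the error measured in the energy norm, so our results apply to that method too.

Our method runs (2.1) along one periodic sequence that depends only on $N$. A phase of $K\le N$ sweeps uses the relaxation
$$\omega=K/N.\tag{2.3}$$
Since $\mu$ is unknown, we double $K$ until it reaches $N$, and we test the residual after each phase. Algorithm 1 is given in Appendix C.

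## 3. Convergence Analysis

We use the following two assumptions.

**Assumption 1** *The matrix $M$ has $N$ unit rows, and every nonzero eigenvalue of $MM^T$ is at least $\mu\in(0,1]$.*

We call $M$ *nonsingular* if $MM^T\succeq\mu I$. Such an $M$ can be replaced by the positive definite matrix $(MM^T)^{1/2}$.

**Assumption 2** *The order and the constant $\omega\in(0,1]$ may depend on $N$ and $\mu$, but not on $M$ or $e_0$.*

**Theorem 1 (Uniform Meany-type inequality)** *There is a periodic sequence of rows, with period at most $2N^2$, that has the following property. Take any $KN$ consecutive terms, where $C_0\ell^6\le K\le N$ and $C_0$ is an absolute constant. Then, for every $\omega\in(0,1]$ and every $M$ satisfying Assumption 1,*
$$\|T\|^2\le\exp\left(-\frac{c\,\mu\,\omega K}{\ell^{24}\,(1+\omega^2N^2/K^2)}\right).$$
*A period with independent uniform entries has this property with probability at least $1-1/N$.*

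Up to logarithms, the exponent is $\mu K^2/N$ under (2.3) and $\mu K^3/N^2$ when $\omega=1$. The next theorem shows that the first of these is optimal.

**Theorem 2 (Lower bound for every order)** *Let $\mu\le1/5$ and $K\ge1$. For every order of length $KN$ and every $\omega\in(0,1]$, there is a matrix satisfying Assumption 1 for which*
$$\|T\|\ge1-C\mu\min\{K,\ \ell^5K^2/N\}.$$
*There is also a nonsingular matrix satisfying Assumption 1 for which*
$$\|T\|\ge1-C\mu\min\{K,\ (1+\mu\sqrt K)\,\ell^5K^2/N\}.$$

**Corollary 3 (Optimal complexity)** *Let $\mu\le1/5$. Under Assumption 2, the least number of steps that guarantees $\|T\|\le1/2$ for all matrices satisfying Assumption 1 is*
$$\tilde\Theta\big(N^{3/2}/\sqrt\mu+N/\mu\big).$$
*The same holds over nonsingular matrices if $\mu\le N^{-1/3}$. For larger $\mu$, nonsingular matrices require $\tilde\Omega(N^{7/5}/\mu^{4/5})$ steps. With $\omega=1$, it suffices to take $\tilde O(N^{5/3}/\mu^{1/3}+N/\mu)$ steps.*

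We next return to the Newton system (1.2).

**Corollary 4 (Inner loop of SQP)**

*(a) Let $\Gamma_k$ be nonsingular, and let $\sqrt{\mu_k}$ be its smallest singular value after row normalization. Let $\epsilon\in(0,1)$ and $\chi_k=\log(2\,\mathrm{cond}(\Gamma_k)/\epsilon)$. Algorithm 1 reaches a residual of norm at most $\epsilon\|\nabla\mathcal L_k\|$ within*
$$\tilde O\big(N^{3/2}\sqrt{\chi_k/\mu_k}+N\chi_k/\mu_k\big)$$
*Kaczmarz steps.*

*(b) Let $n\ge m\ge1$ and $\mu\le1/5$, and fix an order and $\omega\in(0,1]$. There is an equality-constrained quadratic program with the following properties. Its Jacobian has full row rank, and its Hessian is positive definite on the null space of the Jacobian. Its Newton matrix has unit rows and smallest singular value at least $\sqrt\mu$. Started from zero, the solver needs*
$$\tilde\Omega\big(N/\mu+\min\{N^{3/2}/\sqrt\mu,\ N^{7/5}/\mu^{4/5}\}\big)$$
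*steps to reach relative error $1/2$.*

The acceptance condition of [6, 7] is a residual test of the form in (a), so Algorithm 1 can serve as a deterministic inner loop there. That condition also forces a relative error of at most the accuracy parameter $\delta_k$. Hence (b) bounds the length of the inner loop from below whenever $\delta_k\le1/2$.

Finally, we consider general sketches. A sketch-and-project step with sketch $S$ multiplies the error by $I-\omega\Pi$, where $\Pi$ is the orthogonal projector onto $\mathrm{range}(\Gamma^TS)$.

**Theorem 5 (Arbitrary predetermined sketches)** *Let $\mu\le1$ and $1\le K\le N/5$. Fix any sketches with at most $N/4$ columns each and at most $KN$ columns in total, and any relaxations $\omega_t\in[0,2]$. There are a matrix $\Gamma\succeq\sqrt\mu\,I$ with $\|\Gamma\|_F^2\le2N$ and an initial error $e_0\ne0$ such that, for all $t$,*
$$\|e_t-e_0\|\le C\sqrt{\mu K^3/N}\,\|e_0\|.$$

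Fresh Gaussian vectors halve the error on these matrices in $O(N/\mu)$ steps [5]. For constant $\mu$, predetermined sketches need $\Omega(N^{4/3})$ columns.

The proofs rest on three lemmas, stated in Appendix A. Lemma 6 shows that one random sequence samples every slowly varying residual history fairly, which gives Theorem 1. For Theorem 2 we build a matrix on which the error can have zero residual on all rows currently being visited. Lemma 7 divides an arbitrary order into windows. Lemma 8 moves the error cheaply from one window to the next. All proofs are in Appendix B.

## 4. Scope and Open Questions

Our results concern worst-case step counts of the inner solver, and we report no experiments. The sequence in Theorem 1 is not explicit, and we have not optimized the logarithms. Theorem 2 does not cover greedy row selection, momentum, or relaxations that vary in time or exceed one. Two polynomial gaps remain: the optimal cost when $\omega=1$ is imposed, and the optimal cost for nonsingular matrices with $\mu>N^{-1/3}$.

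## Appendix A. Auxiliary Lemmas

Let $b\in[N,N^2]$ be a power of two, and let $J_0\le2N^2$ be a multiple of $b$. Divide $\{1,\dots,J_0\}$ into *blocks* $Q$ of length $b$. Halving the blocks repeatedly produces the *dyadic intervals* $I$. Each time lies in at most $4\ell$ of them.

Given $M$, vectors $x_Q\in\mathbb R^N$ and vectors $z_I$, define an array by
$$X_t=x_Q+M\sum_{I\ni t}z_I\in\mathbb R^N\qquad(t\in Q).\tag{A.1}$$
Its average energy, sampled energy and complexity are
$$\mathcal P=\frac1N\sum_t\|X_t\|^2,\qquad \mathcal S=\sum_t(X_t)_{i_t}^2,\qquad \mathcal E=\sum_Q\|x_Q\|^2+\sum_I\|z_I\|^2+N\max_I\|z_I\|^2.$$

**Lemma 6 (Uniform sampling)** *Let $i_1,\dots,i_{J_0}$ be independent and uniform, and let $L=C\ell^5$ with $C$ large enough. With probability at least $1-N^{-2}$, every array (A.1), for every $M$ with unit rows, satisfies*
$$\mathcal P\le144\,\mathcal S+L\mathcal E,\qquad \mathcal S\le144\,\mathcal P+L\mathcal E.$$

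For the next two lemmas, fix an order of length $J=KN$ with $1\le K\le N$. Call a row *heavy* if it occurs more than $16K$ times, and *light* otherwise.

**Lemma 7 (Windows and flanks)** *Let $1\le P\le N/(512\ell)$ be an integer. There are time intervals $I_1,\dots,I_q$, called windows, with $q\le64K$, and signs $s_j\in\{\pm1\}$, such that:*

1. *For every $t$, $\sum_{j:\,t\in I_j}s_j=1$. Each of the times $1$ and $J$ lies in exactly one window.*
2. *The set $R_j$, consisting of all heavy rows and all rows visited in $I_j$, has at most $N/4$ elements.*
3. *On each side where $I_j$ does not reach an end of the order, it has an adjoining interval, called a flank, that visits $P$ distinct rows outside $R_j$.*
4. *Counted once for each window that uses them, the flanks have total length at most $CPK\ell$, and each time lies in at most $C\ell$ flanks.*

Let $p\ge q$ be an integer with $16p\le P$, and set $R_j=\emptyset$ for $q<j\le p$. For $j\le p$, let $\bar h_j\in\mathbb R^N$ equal $1$ on $R_j$ and $-|R_j|/(N-|R_j|)$ elsewhere. Let $\gamma_j$ be independent standard Gaussian vectors of the subspaces
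$$\{x\in\mathbb R^N:\ x=0\text{ on }R_j,\ \mathbf 1^Tx=0\}.$$
For $\nu\in(0,1]$, define
$$h_j=\bar h_j+\gamma_j,\qquad H=(h_1,\dots,h_p),\qquad V=\big(\sqrt{\nu/N}\,\mathbf 1,\ H/\sqrt p\big).\tag{A.2}$$
Thus $h_j=1$ on $R_j$, and $H^T\mathbf 1=0$. Let $v_i$ be the rows of $V$, and let $f_j\in\mathbb R^{p+1}$ be the coordinate vector of the column $h_j/\sqrt p$.

**Lemma 8 (Switching vectors)** *Let $\Phi$ be a flank of $I_j$. Choose a set $F$ of $P$ rows outside $R_j$, with visit times $\tau(i)\in\Phi$ for $i\in F$. There is a random vector $g\in\mathbb R^N$, supported on $F$, such that*
$$V^Tg=\sqrt p\,f_j,\qquad \mathbb E\|g\|^2\le\frac{Cp^2}{P},\qquad \mathbb E\sum_{t\in\Phi}\pi_t^2\le C\ell^2|\Phi|,$$
*where $\pi_t=\sum_{i\in F:\,\tau(i)\le t}g_i\langle v_{i_t},v_i\rangle$. The vector $g$ is odd in $\gamma_j$ and even in every other $\gamma_{j'}$.*

## Appendix B. Proofs of Lemmas and Theorems

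### B.1. Proof of Lemma 6

**Proof** By homogeneity, assume $\mathcal E=1$. Then $\|z_I\|\le N^{-1/2}$, so every entry of $X$ has magnitude at most $2$. Let $u$ range over $1,\frac12,\frac14,\dots,u_0$, where $1/(2N)<u_0\le1/N$.

*Covering.* We show that a fixed family of at most $\exp(C\ell^4/u^2)$ arrays approximates every such $X$ entrywise within $u$.

Discard the entries of the $x_Q$ of magnitude below $u/4$. Round the others, of which there are at most $16/u^2$, to multiples of $u/4$. Put $\delta=u/(8\ell)$ and discard every $z_I$ of norm at most $\delta$. For each remaining $I$, set $k_I=\lceil C\ell\|z_I\|^2/\delta^2\rceil$.

Draw independent standard Gaussian vectors $\zeta_1,\zeta_2,\dots$. By Bernstein's inequality and a union bound over polynomially many events, with positive probability
$$\Big|\frac1{k_I}\sum_{l\le k_I}\langle\zeta_l,a_i\rangle\langle\zeta_l,z_I\rangle-\langle a_i,z_I\rangle\Big|\le\frac\delta2$$
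for all $i$ and all remaining $I$, and every inner product in these sums has magnitude at most $N$. Fix such a draw and round those inner products to multiples of $N^{-4}$. Every $\langle a_i,z_I\rangle$ is now approximated within $\delta$, so the total entrywise error is at most $u/4+4\ell\delta\le u$.

The approximating array is determined by at most
$$16/u^2+N\max_Ik_I+\sum_Ik_I\le C\ell^3/u^2$$
numbers. Each number, with its position, takes $O(\ell)$ bits. This proves the covering bound.

*Counting.* Let $A$ be a fixed set of time–row pairs, and let $Z=\#\{t:(t,i_t)\in A\}$. Since $\mathbb Ee^{-Z}\le e^{-|A|/(2N)}$ and $\mathbb Ee^{Z}\le e^{2|A|/N}$,
$$\frac{|A|}{2N}-s\le Z\le\frac{2|A|}N+s\tag{B.1}$$
holds with probability at least $1-2e^{-s}$. For each $u$ and each array $\hat X$ in the family, apply (B.1) to the set of entries with $|\hat X|\ge2u$, taking $s=C\ell^4/u^2$. For large $C$, all these bounds hold together with probability at least $1-N^{-2}$.

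Let $\mathsf p(u)$ be $1/N$ times the number of entries of $X$ with magnitude at least $u$. Let $\mathsf s(u)$ be the number of such entries among the sampled ones. Since
$$\{|X|\ge3u\}\subseteq\{|\hat X|\ge2u\}\subseteq\{|X|\ge u\},$$
we obtain
$$\mathsf p(3u)\le2\mathsf s(u)+C\ell^4/u^2,\qquad \mathsf s(3u)\le2\mathsf p(u)+C\ell^4/u^2.$$
Multiply by $u^2$ and sum over the $O(\ell)$ values of $u$. For $|x|\le2$,
$$\sum_uu^2\,\mathbb 1\{|x|\ge u\}\le2x^2,\qquad x^2\le36\sum_uu^2\,\mathbb 1\{|x|\ge3u\}+9u_0^2.$$
As $J_0u_0^2\le2$, both inequalities of the lemma follow. ∎

### B.2. Proof of Theorem 1

**Proof** Put $\Lambda=96\ell L$ and $D=144\Lambda+2L$. Let $b$ be the power of two in $[N\Lambda,2N\Lambda)$, and let $J_0$ be the least multiple of $b$ that is at least $N^2$. Draw $i_1,\dots,i_{J_0}$ independently and extend them periodically.

With probability at least $1-1/N$, Lemma 6 holds and, by (B.1), no row occurs more than $3b/N$ times in any block. Fix such a sequence, and then fix $M$, $\omega$ and $e_0$. We may assume that the error never vanishes.

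Choose $C_0$ so that $K\ge8\Lambda$. The given stretch then contains $n_*$ complete blocks, distinct modulo the period, with
$$n_*b\ge KN/2,\qquad K/(4\Lambda)\le n_*\le N.$$
We work only with these blocks. For a time interval $I$, write
$$\mathcal P_I=\frac1N\sum_{t\in I}\|Me_{t-1}\|^2,\qquad \mathcal S_I=\sum_{t\in I}\xi_t^2.$$

*Step 1: few intervals are exceptional.* For a dyadic length $\tau$, let $\Pi_\tau$ be the spectral projector of $M^TM$ for the eigenvalues at most $N\Lambda/\tau$. Call a dyadic interval $I$ of length $\tau$ *exceptional* if some unit vector $z_I\in\mathrm{range}(\Pi_\tau)$ satisfies $\sum_{t\in I}\langle a_{i_t},z_I\rangle^2>D$.

Suppose there are $k\ge1$ exceptional intervals of length $\tau$. Form (A.1) from their vectors $z_I$ alone. Then $\mathcal S>kD$, $\mathcal P\le k\Lambda$ and $\mathcal E=k+N$. Lemma 6 gives $kD<144k\Lambda+L(k+N)$, so $k<N$.

*Step 2: the error moves little within a block.* Let
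$$\rho=C_1\ell^{24}(1+\omega^2N^2/K^2),\qquad \beta_Q=\mathcal P_Q+\rho\,\mathcal S_Q,$$
where $C_1$ is a large absolute constant. Among the vectors $e_{t-1}$ with $t\in Q$, let $e_Q$ minimize $\|Me_{t-1}\|$. Then $\|Me_Q\|^2\le N\mathcal P_Q/b$, and the bound on visits gives
$$\sum_{s\in Q}\langle a_{i_s},e_Q\rangle^2\le3\mathcal P_Q.$$
For $t\in Q$, relations (2.1) and (2.2) now yield
$$\begin{aligned}\|e_{t-1}-e_Q\|^2&=\|e_{t-1}\|^2-\|e_Q\|^2-2\langle e_Q,e_{t-1}-e_Q\rangle\\&\le2\omega\mathcal S_Q+2\omega\sqrt{3\mathcal S_Q\mathcal P_Q}\ \le\ \frac{4\omega}{\sqrt\rho}\,\beta_Q.\end{aligned}\tag{B.2}$$

*Step 3: the residual history has small complexity.* For $t\in Q$, put
$$x_Q=Me_Q/\sqrt{\beta_Q},\qquad y_t=(e_{t-1}-e_Q)/\sqrt{\beta_Q}.$$
Let $z_Q$ be the mean of $y_t$ over $Q$. For a smaller dyadic interval, let $z_I$ be the mean over $I$ minus the mean over its parent. The means telescope, so (A.1) gives $X_t=Me_{t-1}/\sqrt{\beta_Q}$. Set the array to zero on all other blocks. We have $\|x_Q\|^2\le1/\Lambda$, and (B.2) gives $\|z_I\|^2\le4\omega/\sqrt\rho$ for every $I$.

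Let $I\subseteq Q$ have length $\tau\ge2$. The vectors of its two halves are $z$ and $-z$, where
$$z=\frac1{\tau\sqrt{\beta_Q}}\sum_{t\in I}\pm e_{t-1}$$
and the signs sum to zero. Jensen's inequality and the definition of $\Pi_\tau$ give
$$\|z-\Pi_\tau z\|^2\le\frac{\mathcal P_I}{\Lambda\beta_Q}.$$
Because the signs sum to zero, we can also write $z=\beta_Q^{-1/2}\sum_{s\in I}\alpha_s\omega\xi_sa_{i_s}$ with $|\alpha_s|\le1$. If $I$ is not exceptional, it follows that
$$\|\Pi_\tau z\|^2\le D\mathcal S_I/\beta_Q.$$

Sum these two bounds over the non-exceptional intervals. For the halves of exceptional intervals and for the blocks themselves, use $\|z_I\|^2\le4\omega/\sqrt\rho$ and Step 1. This gives
$$\mathcal E\le8\ell\left(\frac{n_*}\Lambda+\frac{n_*D}\rho+\frac{4\omega N}{\sqrt\rho}\right).$$
Recall that $\Lambda=96\ell L$, that $\ell L\Lambda=O(\ell^{12})$, and that $n_*\ge K/(4\Lambda)$. For large $C_1$, each of the three terms is therefore at most $n_*/(12L)$. Hence $L\mathcal E\le n_*/4$.

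*Step 4: contraction.* Put $\vartheta_Q=\rho\,\mathcal S_Q/\beta_Q\in[0,1]$. Lemma 6 gives
$$\sum_Q(1-\vartheta_Q)\le\frac{144}\rho\sum_Q\vartheta_Q+\frac{n_*}4,$$
so $\sum_Q\vartheta_Q\ge3n_*/8$.

Let $e^-$ and $e^+$ be the errors before and after block $Q$. Assumption 1 and the monotonicity of the error give $\mathcal P_Q\ge(b/N)\mu\|e^+\|^2$. By (2.2),
$$\|e^-\|^2-\|e^+\|^2\ge\omega\mathcal S_Q\ge\vartheta_Q\frac{\omega\mu b}{\rho N}\|e^+\|^2.$$
The coefficient on the right is at most one, and $\log(1+x)\ge x/2$ on $[0,1]$. Multiplying over the blocks gives $\|T\|^2\le\exp(-3\omega\mu K/(32\rho))$. ∎

### B.3. Proof of Lemma 7

**Proof** Partition the order into at most $32K$ intervals with lengths between $N/32$ and $N/16$. Starting from one of them, $E_0$, build nested intervals $E_k$ as follows. On each side of $E_k$, add the shortest adjoining interval that visits $P$ distinct light rows not visited in $E_k$. If there is no such interval, extend to that end of the order and call the extension *incomplete*. The result is $E_{k+1}$.

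Let $k_*=\lfloor N/(32P)\rfloor$. For $k\le k_*$, the interval $E_k$ visits at most $N/16+2kP\le N/8$ light rows. A nonempty incomplete extension occurs for at most two values of $k$. Moreover,
$$\sum_{k<k_*}\log\frac{|E_{k+1}|}{|E_k|}\le\log(32K)\le2\ell,\qquad k_*-2\ge\frac N{64P}.$$
Hence some $k<k_*$ has no nonempty incomplete extension and satisfies
$$|E_{k+1}\setminus E_k|\le\beta|E_k|,\qquad \beta=256P\ell/N\le1/2.$$
Select this $E_k$, and take its nonempty extensions as its flanks.

The selected intervals cover the order. Pass to a minimal subcover, in which each time lies in one interval or in two consecutive ones. The windows are the intervals of this subcover, with sign $+1$, and their nonempty consecutive intersections, with sign $-1$. An intersection takes the left flank of the later interval and the right flank of the earlier one. There are fewer than $N/16$ heavy rows, so properties 1–3 follow.

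Each flank is used at most twice, and the subcover has total length at most $2J$. The flanks therefore have total length at most $4\beta J$.

Finally, suppose $t$ lies in a flank of a subcover interval whose length is in $[2^a,2^{a+1})$. That interval lies within distance $2^{a+2}$ of $t$. Since at most two subcover intervals overlap at any time, there are $O(1)$ such intervals for each $a$. There are $O(\ell)$ values of $a$, which proves property 4. ∎

### B.4. Proof of Lemma 8

**Proof** Let $\bar V=\mathbb EV$. Its rows $\bar v_i$ have squared norm at most $2$. Define the deterministic $|\Phi|\times P$ matrix
$$Z_{t,i}=\langle\bar v_{i_t},\bar v_i\rangle\,\mathbb 1\{\tau(i)\le t\}.$$
Repeated halving of $\Phi$ splits the set $\{\tau(i)\le t\}$ into $O(\ell)$ families of rectangles. Within a family, the rectangles have disjoint row sets and disjoint column sets. An $r\times r'$ rectangle of $Z$ has nuclear norm at most $2\sqrt{rr'}$. By Cauchy–Schwarz, $Z$ has nuclear norm at most $C\ell\sqrt{|\Phi|P}$. Consequently,
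$$\|Zx\|\le C\ell\sqrt{|\Phi|/P}\,\|x\|\tag{B.3}$$
whenever $x$ is orthogonal to the top $\lfloor P/4\rfloor$ right singular vectors of $Z$.

Let $\mathcal U$ consist of the vectors supported on $F$ that are orthogonal to those singular vectors, to $\mathbf 1$, to every $\bar h_{j'}$, and to every $\gamma_{j'}$ with $j'\ne j$. Its dimension $d$ is at least $P-P/4-2p\ge P/2$. Let $\Pi$ be the projector onto $\mathcal U$, and set
$$g=p\,\Pi\gamma_j/\|\Pi\gamma_j\|^2.$$
Then $\mathbf 1^Tg=0$, $h_j^Tg=p$, and $h_{j'}^Tg=0$ for $j'\neq j$. This is the identity $V^Tg=\sqrt p\,f_j$. The parity claim holds because changing the sign of any $\gamma_{j'}$ leaves $\mathcal U$ unchanged.

Given the other Gaussian vectors, $\Pi\gamma_j$ is standard Gaussian in $\mathcal U$. The inverse moments of $\chi^2_d$ give
$$\mathbb E[gg^T\mid\gamma_{j'},\,j'\ne j]=\frac{p^2\,\Pi}{d(d-2)}\preceq\frac{Cp^2}{P^2}I,\qquad \mathbb E\|g\|^2\le\frac{Cp^2}P,\qquad \mathbb E\|g\|^4\le\frac{Cp^4}{P^2}.\tag{B.4}$$

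To bound $\pi_t$, write $VV^T=\bar V\bar V^T+E'+E''$, where
$$E_{j'}=\bar h_{j'}\gamma_{j'}^T+\gamma_{j'}\bar h_{j'}^T+\gamma_{j'}\gamma_{j'}^T,\qquad E'=\frac1p\sum_{j'\ne j}E_{j'},\qquad E''=\frac1pE_j.$$
This splits $\pi_t$ into three parts.

- The first part is $(Zg)_t$. By (B.3) and (B.4), $\mathbb E\|Zg\|^2\le C\ell^2|\Phi|$.
- An off-diagonal entry of $E'$ has mean $O(1/N)$ and variance $O(1/p)$, and a diagonal entry has second moment $O(1)$. A row of $E'$ restricted to $F$ therefore has expected squared norm $O(P/p)$. Since $E'$ does not involve $\gamma_j$, (B.4) bounds the second moment of the second part by $Cp/P\le C$.
- The norm of a row of $E''$ restricted to $F$ has fourth moment $O(P^2/p^4)$. Cauchy–Schwarz and (B.4) bound the second moment of the third part by $C$.

Summing over $t\in\Phi$ completes the proof. ∎

### B.5. Proof of Theorem 2

**Proof** For an initial error $e_0$ in the row space, put $W=\langle e_0,e_0-e_J\rangle$. Then
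$$\|T\|\ge1-\frac W{\|e_0\|^2},\qquad \big(\|e_0\|^2-\|e_J\|^2\big)+\|e_J-e_0\|^2=2W.\tag{B.5}$$
Both terms on the left of the identity are nonnegative, so each is at most $2W$.

*Step 1: a simple instance.* Take $MM^T=\mu I+(1-\mu)\mathbf 1\mathbf 1^T$, the matrix used in [16]. Let $r\perp\mathbf 1$ have entries $\pm1$, apart from at most one zero. Put $e_0=M^Tr/\mu$, so that $Me_0=r$ and $\|e_0\|^2\ge N/(2\mu)$. By (2.2) and (B.5),
$$W=\omega\sum_t\xi_tr_{i_t}\le\sqrt{2\omega WJ}.$$
Hence this nonsingular matrix satisfies
$$\|T\|\ge1-4\omega\mu K.\tag{B.6}$$

This proves the first term of each minimum. For the second terms, we may assume $K\le N$ and $\mu K^2\ell^5\le N$. Put $\nu=5\mu$. Take $\theta=0$ for the first claim and $\theta=\nu$ for the second. With $C_2\ge64$ a large constant, set
$$p=\lceil C_2(K+\ell)\rceil\le CK\ell,\qquad P=\big\lceil16p\,(1/\omega+\theta\sqrt K)\big\rceil.$$
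If $P>N/(512\ell)$, then $\omega\le C\ell p(1+\theta\sqrt K)/N$, and (B.6) proves the claim. Otherwise Lemmas 7 and 8 apply.

*Step 2: the matrix.* With $V$ as in (A.2), let $\tilde M=(\sqrt\theta\,I,\ V)$, with rows $\tilde a_i$. Let $M$ be its row normalization. The two matrices generate the same Kaczmarz iteration.

For each $i$, the variables $(h_j)_i^2$ are independent and subexponential, with means in $[1/2,10/9]$. Bernstein's inequality shows that, with probability at least $0.9$,
$$1/4\le\|\tilde a_i\|^2\le5\qquad\text{for all }i.\tag{B.7}$$

If $\theta=\nu$, then $\tilde M\tilde M^T\succeq\nu I$. If $\theta=0$, we use $V^TV=\mathrm{diag}(\nu,H^TH/p)$. Given the other columns, the squared distance of $h_j$ from their span dominates a chi-square variable with at least $N/2+2$ degrees of freedom. The trace of $(H^TH)^{-1}$ is the sum of the inverse squared distances, so its expectation is at most $2p/N$. With probability at least $0.9$, therefore,
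$$H^TH/p\succeq\frac N{20p^2}I\succeq\nu I,$$
where the last step uses $\mu K^2\ell^5\le N$. On these events $M$ satisfies Assumption 1, and it is nonsingular when $\theta=\nu$.

Choose $e_0=\tilde M^T\mathbf 1/(\theta+\nu)$. Since $H^T\mathbf 1=0$,
$$\tilde Me_0=\mathbf 1,\qquad \|e_0\|^2=N/(\theta+\nu)\ge N/(10\mu),$$
and $e_0$ vanishes in the coordinates that correspond to $H$.

*Step 3: a comparison path.* Take a switching vector $g$ for every flank of every window. Define scalars $y_t$ by adding the following contributions. A left flank of $I_j$ contributes $-s_jg_i$ at time $\tau(i)$, for each $i\in F$. A right flank contributes $s_jg_i$. Since $\mathbf 1^Tg=0$, we have $\sum_ty_t=0$.

Let $w_0=-\sqrt p\,f_j$, where $I_j$ is the window containing time $1$, and set
$$w_t=w_{t-1}+y_tv_{i_t},\qquad \eta_t=1+\langle v_{i_t},w_t\rangle,\qquad Y_t=\sum_{s>t:\ i_s=i_t}y_s.$$
Window $I_j$ contributes $-s_j\sqrt p\,f_j$ to $w_t$ when $t\in I_j$, and zero when $t$ is outside the window and its flanks. In particular, $\|w_J\|^2=p$.

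For $t\in I_j$ we have $\langle v_{i_t},\sqrt p\,f_j\rangle=(h_j)_{i_t}=1$. By property 1 of Lemma 7, the windows containing $t$ exactly cancel the constant $1$ in $\eta_t$. What remains is one term for each flank containing $t$, of magnitude at most $|\pi_t|+|(h_j)_{i_t}|$. Property 4 and Lemma 8 now give
$$\mathbb E\|\eta\|^2\le C\ell\cdot\ell^2\cdot PK\ell,\qquad \mathbb E\|y\|^2\le C\ell Kp^2/P.\tag{B.8}$$

By the parity statement in Lemma 8, the contributions of different windows to $Y_t$ are orthogonal in expectation. Switching vectors are supported on light rows, each of which is visited at most $16K$ times. Thus
$$\mathbb E\|Y\|^2\le CK\sum_{\text{flanks}}\mathbb E\|g\|^2\le CK^2p^2/P.\tag{B.9}$$

*Step 4: comparison with the true error.* Work on the event (B.7). Write
$$e_t=e_{t-1}-d_t\tilde a_{i_t},\qquad d_t=\omega\langle\tilde a_{i_t},e_{t-1}\rangle/\|\tilde a_{i_t}\|^2.$$
By (2.2) and (B.5), $\|d\|^2\le8\omega W$. Put $\tilde e_t=e_0+(0,w_t)$, so that $\langle\tilde a_{i_t},\tilde e_t\rangle=\eta_t$. Then
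$$\langle\tilde e_t,e_t\rangle-\langle\tilde e_{t-1},e_{t-1}\rangle=-d_t\eta_t+y_t\langle(0,v_{i_t}),e_{t-1}\rangle.$$
Subtracting the contribution of the block $\sqrt\theta\,I$ from $\langle\tilde a_{i_t},e_{t-1}\rangle$ gives
$$\langle(0,v_{i_t}),e_{t-1}\rangle=\frac{\|\tilde a_{i_t}\|^2d_t}\omega-\frac\theta{\theta+\nu}+\theta\sum_{s<t:\ i_s=i_t}d_s.$$
Sum over $t$, using $\sum_ty_t=0$ and the fact that $e_0$ is orthogonal to $(0,w_0)$ and $(0,w_J)$. We obtain
$$-W+\langle(0,w_J),e_J-e_0\rangle=\sum_td_t\Big(\frac{\|\tilde a_{i_t}\|^2y_t}\omega-\eta_t+\theta Y_t\Big).$$
Cauchy–Schwarz and (B.5) imply
$$W\le C\big(p+\|y\|^2/\omega+\omega\|\eta\|^2+\omega\theta^2\|Y\|^2\big).$$

By (B.8), (B.9) and the choice of $P$, the expectation of the right side is at most
$$C(1+\theta\sqrt K)Kp\,\ell^4\le C(1+\theta\sqrt K)K^2\ell^5.$$
By Markov's inequality, the right side is at most ten times this bound with probability at least $0.9$. Some realization satisfies this event together with those of Step 2. Dividing by $\|e_0\|^2\ge N/(10\mu)$ in (B.5) proves both claims. ∎

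### B.6. Proof of Corollaries 3 and 4

**Proof** Extending an order cannot increase $\|T\|$, so we may assume $K\ge1$. If $\|T\|\le1/2$ for all matrices, Theorem 2 forces
$$K\ge c/\mu\qquad\text{and}\qquad K\ge c\,\ell^{-5/2}\sqrt{N/\mu}.$$
For nonsingular matrices, the second condition becomes
$$K\ge c\,\ell^{-5/2}\min\{\sqrt{N/\mu},\ (N/\mu^2)^{2/5}\}.$$
The first term of this minimum is the smaller one when $\mu\le N^{-1/3}$. This proves the lower bounds in Corollary 3.

For the upper bounds, suppose we want $\|T\|\le e^{-\chi}$, where $\chi\ge\log2$. Put $K_*=\lceil C\ell^{12}\sqrt{N\chi/\mu}\,\rceil$. By Theorem 1, one phase with $K_*\le K\le N$ and $\omega=K/N$ suffices. Alternatively, $1+C\ell^{24}\chi/(\mu N)$ phases with $K=N$ and $\omega=1$ suffice. Using the first option when $K_*\le N$ and the second otherwise costs
$$\tilde O\big(N^{3/2}\sqrt{\chi/\mu}+N\chi/\mu\big)$$
steps. When $\omega=1$ is imposed, take $\chi=\log2$ and replace $K_*$ by $\lceil C(\ell^{24}N^2/\mu)^{1/3}\rceil$. This completes Corollary 3.

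Doubling $K$ changes these costs by a constant factor. Since $\|\Gamma_ke_J\|\le\mathrm{cond}(\Gamma_k)\,\|T\|\,\|\nabla\mathcal L_k\|$, taking $\chi=\chi_k$ proves Corollary 4(a).

For Corollary 4(b), take $B=\mathrm{diag}(B_0,0)$ and $G=(0,G_0)$. Here $B_0$ and $G_0$ are positive definite, of sizes $n-m$ and $m$. The Kaczmarz iteration then decouples into blocks with matrices $B_0$, $G_0$ and $G_0^T$. One of the two sizes is at least $N/3$. Restrict the order to the rows of that block, and let the block be $(MM^T)^{1/2}$ for the nonsingular matrix of Theorem 2. Let the other matrix be the identity. Choose the right-hand side so that the initial error is the hard one on that block and zero elsewhere. The lower bounds above then apply. ∎

### B.7. Proof of Theorem 5

**Proof** Group consecutive sketches greedily into $q\le5K$ groups, each with at most $N/2$ columns. Let $\Pi_j$ project onto the span of the columns of group $j$. By concentration on the sphere, some unit vector $r$ satisfies $\|\Pi_jr\|^2\le3/4$ for all $j$. Put
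$$r_j=\frac{(I-\Pi_j)r}{\|(I-\Pi_j)r\|^2}.$$
Then $\Pi_jr_j=0$, $r_j-r\perp r$ and $\|r_j-r\|\le2$.

Let $\Gamma$ equal $\sqrt{N/q}$ times the identity on the span of the vectors $r_j-r$, and $\sqrt\mu$ times the identity on its orthogonal complement. Then $\|\Gamma\|_F^2\le2N$ and $\Gamma\succeq\sqrt\mu\,I$. Take $e_0=\Gamma^{-1}r$, whose norm is $1/\sqrt\mu$.

Every step in group $j$ is nonexpansive and fixes $\Gamma^{-1}r_j$. This point lies within $2\sqrt{q/N}$ of $e_0$. The distance from $e_0$ therefore grows by at most $4\sqrt{q/N}$ during each group, and $\|e_t-e_0\|\le4q^{3/2}/\sqrt N$. ∎

## Appendix C. Algorithm

**Algorithm 1: Deterministic Kaczmarz inner loop for inexact SQP**

**Input:** $\Gamma_k$ with rows $\Gamma_{k,i}$; the vector $\nabla\mathcal L_k$; a tolerance $\epsilon\in(0,1)$; the sequence $(i_t)$ of Theorem 1.

1. Set $\tilde\Delta z\leftarrow0$, $K\leftarrow\lceil C_0\ell^6\rceil$ and $t\leftarrow0$.
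2. **While** $\|\Gamma_k\tilde\Delta z+\nabla\mathcal L_k\|>\epsilon\|\nabla\mathcal L_k\|$:
   - Repeat $KN$ times: set $t\leftarrow t+1$ and $i\leftarrow i_t$, and update
   $$\tilde\Delta z\leftarrow\tilde\Delta z-\frac KN\cdot\frac{\langle\Gamma_{k,i},\tilde\Delta z\rangle+(\nabla\mathcal L_k)_i}{\|\Gamma_{k,i}\|^2}\,\Gamma_{k,i}.$$
   - Set $K\leftarrow\min\{2K,N\}$.
3. **Return** $\tilde\Delta z$.
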